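# Hardness of Empirical Bounds on Linear Regions of Random Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear regions of a rectifier network can be bounded from its dimensions alone, or by an empirical bound that also reads its weights and biases. We show that efficient empirical upper bounds improve the exponent by at most a constant factor, even at a standard random initialization. With $d$ inputs and $L$ layers of width $n$, the dimensions give a bound of $n^{dL}$ regions, whereas a Gaussian network has at most $n^{3d}$ with high probability. Assume the hardness of learning with errors, and let $n$ be a sufficiently large power of $d$. We prove that every polynomial-time upper bound returns $n^{\Omega(dL)}$ on almost all Gaussian networks. The proof changes only biases, and produces networks with $n^{\Omega(dL)}$ regions that are computationally indistinguishable from Gaussian ones.

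## 1 Introduction

The number $N$ of linear regions is a standard measure of the expressiveness of a network of rectified linear units (ReLUs). Bounds that depend only on the layer widths cannot separate two networks of one architecture. Serra and Ramalingam (2020) therefore proposed *empirical bounds*, which read the parameters, and compared them on the scale $\eta=\log_2N$. In their experiments, the best lower bound came within a few bits of $\eta$. The upper bound closed at most 2% of the gap left by the width-only bound, unless a layer had fewer than six units.

We ask whether some other efficient upper bound could do much better. For wide and deep random networks, the answer is no.

### 1.1 Linear Regions in the Worst and Average Cases

Hyperplane arrangements give $\eta\le Ld\log_2n$ (Raghu et al. 2017; Serra, Tjandraatmadja, and Ramalingam 2018). Networks that repeatedly fold their input attain this order (Montúfar et al. 2014; Telgarsky 2016). Random networks do not, because their expected number of regions is governed by the total number of units (Hanin and Rolnick 2019). That is a statement about a distribution, and it provides no certificate for a given network.

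### 1.2 Counting and Certification

Approximate counting of linear regions is NP-hard in the worst case from two hidden layers on (Stargalla, Hertrich, and Reichman 2025). For one hidden layer on an unbounded domain, it follows from recent approximation schemes for hyperplane arrangements (arXiv:2612.26431; arXiv:2612.28979). Soltanalian (2026) shows that exact verification stays hard when parameters are perturbed at random. We know of no earlier hardness result for the linear regions of a random network.

Certification lower bounds are commonly proved by planting a structure that cannot be detected (Wang, Berthet, and Plan 2016). The closest work is that of Goldwasser et al. (2022), who plant backdoors in one layer of random features and deduce that robustness is hard to certify. Bogdanov, Rosen, and Vafa (2026) treat deep networks with a Gaussian first layer.

We borrow three further ideas:

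- Embedding learning with errors (LWE) in Gaussian samples comes from Bruna et al. (2021) and Gupte, Vafa, and Vaikuntanathan (2022).
- Tuning random networks by subset sums comes from Pensia et al. (2020), after Lueker (1998); see also Becchetti et al. (2022).
- The folding function is the sawtooth of the constructions cited above.

### 1.3 Contributions of This Paper

(i) We determine, up to an absolute constant, the best bound on $\eta$ that can be computed efficiently for a wide Gaussian network. Under LWE it is $\Theta(Ld\log n)$, which is $\Omega(L)$ times the true value (Theorem 2).

(ii) We construct networks that look Gaussian and have $n^{\Omega(dL)}$ regions (Theorem 3).

The obstacle in (ii) is that the unfolded input reaches each unit through about $n/2$ active units of the previous layer. Folds multiply across layers only once this background is cancelled to accuracy $n^{-\Omega(L)}$. The background depends on the activation pattern at a secret point, which a cryptographic reduction does not know.

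We move the point in rounds, each with a new key (Section 3). We then build units whose secret activations barely affect the background (Section 4). These units steer the rest of the network to a precomputed folding configuration (Section 5).

## 2 Preliminaries and Notations

The input is $x\in[0,1]^d$. For $l=1,\dots,L$, layer $l$ has $n$ units with preactivations $g^l=W^lh^{l-1}+b^l$ and outputs $h^l=(g^l)_+$, where $h^0=x$. A unit is *active* if its preactivation is positive. We let $N$ be the number of activation patterns attained on the domain, and $\eta=\log_2N$.

A *Gaussian network* has independent parameters. The entries of $W^1$ are $\mathcal N(0,2/d)$, the other weights are $\mathcal N(0,2/n)$, and the biases are $\mathcal N(0,1)$. Before a network is counted or given to an algorithm, it is rounded to a prescribed number of binary places between $\log^2n$ and $\mathrm{poly}(n)$.

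An *efficient empirical bound* is a family of polynomial-size circuits whose output is at least $\eta$ on every rounded network. The circuits read the network exactly.

**Assumption (LWE).** For every constant $c$ there are a modulus $k^c\le Q\le\mathrm{poly}(k)$ and a distribution $\chi$ on the integers in $[-k,k]$ with the following property. Let $\mathbf A$ be uniform modulo $Q$ with $k$ columns and polynomially many rows, and let $\xi,e$ have independent entries from $\chi$. Then polynomial-size circuits distinguish $(\mathbf A,\mathbf A\xi+e\bmod Q)$ from uniform with advantage $o(1)$.

This is LWE in normal form. It holds if the shortest vector problem is hard to approximate within every polynomial factor for quantum circuits (Regev 2009; Applebaum et al. 2009).

Throughout, $L\ge100$ is fixed and $n=d^a$, where the integer $a$ is sufficiently large in terms of $L$. We let $d\to\infty$, and "w.h.p." means with probability $1-o(1)$.

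**Proposition 1.** *Every network has $\eta\le Ld\log_2n$. A Gaussian network has $\eta\le3d\log_2n$ w.h.p.*

The proof is in Appendix A. Our main results are the following.

**Theorem 2.** *Under LWE, every efficient empirical bound is at least $10^{-6}Ld\log_2n$ on a Gaussian network w.h.p.*

**Theorem 3.** *There is a distribution of networks with exactly Gaussian weights such that $\eta\ge10^{-6}Ld\log_2n$ w.h.p. Under LWE, polynomial-size circuits distinguish it from a Gaussian network with advantage $o(1)$.*

Theorem 2 follows from Theorem 3, since comparing the bound with $10^{-6}Ld\log_2n$ is an efficient test. The rest of the paper proves Theorem 3.

The letter $C$ denotes constants that depend only on $L$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $|X|\le d^CY$. Since $a$ is large, such factors are smaller than any fixed power of $n$ that we use. We ignore the rounding of block and group sizes, and we use that $\|W^1\|\le2\sqrt{n/d}$ and $\|W^l\|\le3$ for $l\ge2$ w.h.p.

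## 3 Planting by Rounds

### 3.1 States

Fix a smooth even density $\rho\le1$ that is supported on $[-1,1]$, equals $1$ on $[-\frac14,\frac14]$, and satisfies $\sum_{j\in\mathbb Z}\rho(u+j)=1$. For example, convolve the indicator of $[-\frac12,\frac12]$ with a narrow bump. Let $\rho_s(u)=\rho(u/s)/s$.

The weights are Gaussian and never change. A *state* also specifies a point $x$, a scale $s$, a *center* $c_i$ for each bias, and a set of *live* units. The other units are *dead*. In the *actual network*, a dead unit has bias $c_i$. A live unit has bias $c_i$ plus noise of density $\rho_s$, independent of the state and of other noises.

We write $g_i,h_i$ for the values at $x$ in the network whose biases are the centers. We write $\nabla_i$ for the gradient of $g_i$ when only dead active units transmit. Let $J^l$ have rows $\nabla_i$ for the dead active units of layer $l$, and zero rows otherwise. Thus $\nabla_i=W^l_iJ^{l-1}$, with $J^0=I$.

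Some units are placed in *groups*, and the others are *ordinary*. Each unit independently joins at most one group of its layer, and joins a group of *size* $M$ with probability $M/n$. The total probability $\pi$ of being grouped will be at most $Cn^{-0.04}$. Let $\hat J^l$ be $J^l$ with the grouped rows set to zero.

Initially $x=(\frac12,\dots,\frac12)$ and $s=n^{-0.01}$. We choose centers layer by layer. Let $u_i=W_i^lh^{l-1}$, and let $\varphi$ be the standard normal density.

- If $|u_i|>1$, draw $c_i$ from $\varphi$.
- If $|u_i|\le1$ and $i$ is grouped, make $i$ live and set $c_i=-u_i$.
- If $|u_i|\le1$ and $i$ is ordinary, draw $c_i$ from $(\varphi-\pi\rho_s(\cdot+u_i))/(1-\pi)$. This is a density because $\pi/s\to0$.

Given the weights and the earlier layers, the actual biases of a layer are independent standard normals. So the initial actual network is exactly Gaussian.

### 3.2 Rounds

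There will be $T\le C$ rounds. Let $I_0$ be the first $d/2$ input coordinates, which we call the *signal*. Split the others into equal blocks $I_1,\dots,I_T$, and put $k=|I_1|/10$. Set
$$P=d^4,\qquad \Delta=s/P,\qquad s'=sn^{-0.004}.$$
Round $t$ has three steps.

1. Each live unit is either *kept*, with $\tau_i=0$, or receives a *command* $(\theta_i,\theta_i')\in[-1,1]^2$. In the second case $\tau_i=\Delta(\frac12-\omega_i)$, where $\omega_i$ is an independent variable with $\omega_i^2=\frac1{32}-\frac{\theta_i'}{64}$ and $\mathbb E\omega_i=\frac{\theta_i}{16}$. Thus $\tau_i\in[\Delta/4,3\Delta/4]$.

2. Draw $U\in\mathbb R^{d\times k}$ with $\mathcal N(0,1/d)$ entries in the rows $I_t$ and zeros elsewhere. Draw a key $\xi\sim\chi^k$. Put
$$x'=x+d^2\Delta U\xi,\qquad p_i=g_i+\nabla_i(x'-x).$$

3. For each live unit, draw $\zeta_i\sim\rho_{s'}$. Then draw $Y_i\in\tau_i+\zeta_i+\Delta\mathbb Z$ with probability $\Delta\rho_s(Y_i-p_i)$. Its new actual bias is $c_i+Y_i-p_i$. If it was kept, $|p_i|\le s/8$, and $Y_i=\zeta_i$, it stays live with center $c_i-p_i$. Otherwise it dies, and its actual bias becomes its center.

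The probabilities in step 3 sum to one because $P$ is an integer. A kept unit with $|p_i|\le s/8$ survives with probability exactly $1/P$, whatever $\zeta_i$ is. Hence the survivors have independent noises of density $\rho_{s'}$, and we have a state with point $x'$ and scale $s'$.

Commands will be solutions of linear systems. If a system has no admissible solution, the commands are zero.

### 3.3 Schedule

Let
$$R=\lfloor L/100\rfloor,\qquad K=\lfloor n^{0.001}\rfloor,\qquad l_0=75R+1,\qquad \kappa=1/(100l_0),$$
$$q_l=n^{0.9-4\kappa l},\qquad \beta_l=n^{-0.04(l-1)}.$$
The groups are as follows, where $1\le r\le R$.

| Layer | Groups | Size of each |
|---|---|---|
| $l<l_0$ | one for each *strength* $\nu=n^{-0.02-j\kappa}\ge\beta_{l+1}$, $j\ge0$ | $M=\max\{n\nu^2,q_l\}$ |
| $l_0$ | $2000R$ groups of *carriers* | $q_{l_0}=n^{0.86}$ |
| $l_0+2r-1$ | one group of *selectors* | $n^{0.6}$ |
| $l_0+2r$ | one for each $(i,j)$ with $i\in I_0$, $0\le j<K$ | $K$ |

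Layers $l_0+1,\dots,l_0+2R$ form the *host*. A group of strength $\nu$ has *amplitude* $A=\nu\sqrt{n/M}\le1$. Units in groups with $A<1$ are *programmed*, and so are the carriers. No unit of the first layer is programmed.

The rounds form three phases.

- **Phase 1** has 1000 rounds without commands, after which $s<n^{-4}$.
- **Phase 2** treats $f=1,\dots,l_0-1$ in turn. Each round commands the live members of one group of layer $f$, in decreasing order of strength.
- **Phase 3** first adds the noises of the live host units to their centers and declares these units dead. This does not change the actual network. Each round then commands the live members of one carrier group, and we set $f=l_0$.

Thus layer $f$ is always the first layer with live units. Beyond layer $f$, the commands of Phase 2 will read only the programmed rows of $W^{f+1}$. This gives two independence properties.

**(I1)** Before Phase 3, the data of layers $1,\dots,l$ are independent of $W^{l+2},\dots,W^L$ and of the unprogrammed rows of $W^{l+1}$. They are independent of all of $W^{l+1}$ until layer $l$ receives a command. They never read later centers.

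**(I2)** In layer $f$, a command affects only the unit receiving it. So the keys, the live set of layer $f$, and the values $g_j,\nabla_j$ on that set are independent of $W^{f+1},\dots,W^L$. We call any function of these data *early*.

We repeatedly use that $|W_i^ly|\lesssim\|y\|/\sqrt n$, except with probability $n^{-\omega(1)}$, when $l\ge2$ and $y$ is independent of that row.

### 3.4 Regular States

The state before round $t$ is *regular* if the following hold.

- **(R1)** Live units have $|g_i|\le s/16$. Each group of size $M$ not yet commanded has $\gtrsim M$ live members.
- **(R2)** Units that died in a round have $|g_i|\ge s$ and have not changed sign since. From the end of Phase 1, units that were never live have $|g_i|\ge n^{-2}/2$ and do not change sign.
- **(R3)** Each $\nabla_i$ has norm at most $C$ on $I_0\cup I_t\cup\dots\cup I_T$.
- **(R4)** For $l\ge1$, the singular values of $J^l$ and $\hat J^l$ are within a factor $C$ of $\sqrt{n/d}$.

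In Phase 3 we require these only up to layer $l_0$.

The next lemma shows that $\theta$ controls activations and $\theta'$ controls outputs, separately. Kept units count as having $\theta_j=\theta_j'=0$. The proof is in Appendix C.

**Lemma 4.** *Consider a round of Phase 2 or 3 from a regular state, with $m$ live units in layer $f$. Let $\Omega$ be a matrix fixed before the round, with polynomially many rows and with columns $\Omega_j$ indexed by the grouped units of layer $f$. Suppose that each early vector $y$ satisfies $\|\Omega y\|_\infty\lesssim\|y\|/\sqrt n$, except with probability $n^{-\omega(1)}$. Then w.h.p., entrywise and for every input coordinate $c$,*
$$\sum_j\Omega_j(h_j'-h_j)=\frac{\Delta}{128P}\sum_j\theta_j'\Omega_j+\tilde O\big(s\sqrt{m/n}\big),\tag{1}$$
$$\sum_{j\text{ dies active}}\Omega_j\nabla_{jc}=\frac1{16P}\sum_j\theta_j\Omega_j\nabla_{jc}+\tilde O\Big(\big(\textstyle\sum_j\nabla_{jc}^2/n\big)^{1/2}\Big).\tag{2}$$
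*All sums are over the units of layer $f$ that are live before the round.*

By (I2), the lemma applies to $\Omega=W^{f+1}$.

**Lemma 5.** *Suppose that all commands in Phase 2 have $\theta'=0$. W.h.p. the initial state is regular, and each round preserves regularity, except possibly (R3) for the programmed units of layer $f+1$.*

*Proof.* We start with (R4). By (I1), $J^{l-1}$ and $h^{l-1}$ are independent of the ordinary rows of $W^l$. An ordinary center is within total variation $2\pi$ of a standard normal. By symmetry and a Chernoff bound, at least $n/4$ ordinary units of layer $l$ are active. Lemma 10 in Appendix B then gives the lower bound in (R4), by induction on $l$. Operator norms give the upper bound.

A row that is independent of $J^{l-1}$ has a Gaussian gradient with covariance at most $(C/d)I$, which gives (R3). This covers all rows except the programmed rows up to layer $f+1$. Gradients up to layer $f$ no longer change.

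Initially $\|h^l\|\le C\sqrt n$, so a constant fraction of each group is live, with $g_i=0$.

Now consider a round. By (R3), $|p_i-g_i|\le Cd^{3.5}\Delta\le s/16$. Write the new preactivation as $g_i'=p_i+(c_i'-c_i)+\delta_i$. Then $\delta^1=0$ and
$$\delta^{l+1}=W^{l+1}v^l,\qquad v^l=h'^l-h^l-J^l(x'-x).$$

An ordinary unit with $|g_j|>s$ has $|v_j|\le|\delta_j|$, and every unit has $|v_j|\le|\delta_j|+2s$. At most $Cn^{0.99}$ units of a layer are grouped or have $|g_j|\le s$. In Phase 1 this is because ordinary centers have conditional density at most one, and afterwards it follows from (R2). Induction on $l$ gives $\|v^l\|\le Csn^{0.495}$.

Whenever $v^l$ is independent of $W^{l+1}$, we obtain $\|\delta^{l+1}\|_\infty\lesssim sn^{-0.005}$. By (I1), this covers Phase 1, and the layers $l>f$ in Phase 2. For $l<f$, (R2) gives $v^l=0$. For $l=f$ in Phase 2, the vector $v^f$ is supported on live units, and (1) gives $\|\delta^{f+1}\|_\infty\lesssim sn^{-0.02}$. Thus $|\delta_i|\le s'/16$ in all relevant layers.

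A survivor has $g_i'=\delta_i$, and each kept unit survives independently with probability $1/P$. This proves (R1).

A dying unit has $|g_i'|=|Y_i+\delta_i|\ge\Delta/5\ge10s'$. Each later round moves it by at most one eighth of that round's scale. At the end of Phase 1, the density bound gives $|g_i|\ge n^{-2}$ w.h.p. for all units that were never live. This proves (R2). ∎

## 4 Suppressing the Signal

The activations of the carriers will depend on secret keys. We therefore make the carriers almost insensitive to the signal, gaining a factor $n^{0.04}$ per layer.

Write $\nabla_i^0$ for the signal part of $\nabla_i$. Give each carrier the *target* $0$. Give every other programmed unit the target $A\gamma_i$, where $A$ is its amplitude and the $\gamma_i\sim\mathcal N(0,I/d)$ are independent.

**Lemma 6.** *The commands of Phase 2 can be chosen, with $\theta'=0$, so that w.h.p. all states are regular and the following holds for each $l\le l_0$. Once layer $l-1$ has been treated, every programmed unit of layer $l$ satisfies*
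$$\nabla_i^0=\text{target}_i+\tilde O(\beta_l),\qquad \nabla_i=W_i^l\hat J^{l-1}+\tilde O(n^{-0.02})\ \text{ on the blocks not yet used.}$$
*In particular, carriers have $\|\nabla_i^0\|\lesssim n^{-3R}$.*

*Proof.* Assume the claim for layer $f$, and consider the at most $Cq_{f+1}$ programmed units of layer $f+1$. Before layer $f$ is treated, their signal errors are $\tilde O(1)$. Their second estimate holds at that time, because $J^f-\hat J^f$ is independent of $W^{f+1}$ and has at most $Cn^{0.96}$ nonzero rows.

Consider the round $t$ that commands a group of strength $\nu$, size $M$, and amplitude $A$. Let $S$ be its live set. For $j\in S$, let $a_j$ consist of $\nabla_j^0/A$ and the coordinates of $\nabla_j$ in $I_{t+1},\dots,I_T$.

If $A=1$, the vectors $a_j$, taken over the whole group, are conditionally independent Gaussians with covariance comparable to $I/d$. If $A<1$, then $A\ge\beta_{f+1}n^{0.05}=\beta_fn^{0.01}$. By induction, the $a_j$ are then within $\tilde O(n^{-0.01})$ of such Gaussians. In both cases Lemma 10 gives
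$$\|a_j\|\le C,\qquad\sum_{j\in S}a_ja_j^\top\succeq d^{-C}MI.$$

Let $w_j$ be column $j$ of $W^{f+1}$, restricted to the programmed rows. The $a_j$ are early, and $M\ge n^{4\kappa}q_{f+1}$. By Lemma 11, the sums $\sum_{j\in S}\theta_jw_ja_j^\top$ with $|\theta_j|\le1$ contain a Frobenius ball of radius $\gtrsim M/\sqrt n$.

Let $E$ be the matrix of current signal errors. We choose $\theta$ so that
$$\frac1{16P}\sum_{j\in S}\theta_jw_ja_j^\top=(-E/A,\ 0).$$
This is possible whenever the entries of $E$ are
$$\lesssim n^{-\kappa}AM/\sqrt{nq_{f+1}}=n^{-\kappa}\nu\sqrt{M/q_{f+1}}.$$
For the first group, the right side is at least $n^{0.01-\kappa}\ge1$. For every group, it is at least $\nu n^\kappa$.

The round adds $\sum_{j\text{ dies active}}W^{f+1}_{ij}\nabla_j$ to $\nabla_i$. Every group that is still live has strength at most $\nu$. Hence (2) leaves signal errors $\tilde O(\nu)$, and changes the unused blocks by $\tilde O(n^{-0.02})$.

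The next strength is $\nu n^{-\kappa}$, so its system is solvable too. The last strength is $\beta_{f+1}$, which proves the claim for layer $f+1$. The same estimates supply the case of (R3) left open in Lemma 5. ∎

## 5 Folding the Signal

Let $V$ be the set of grouped host units, so that $|V|\le Cn^{0.6}$. At the end of Phase 2, let $V^\circ$ be its live part and $s_*$ the scale. Put $\varepsilon=s_*/n$.

We will evaluate the network at the points of Phase 3, and at the final point plus $\varepsilon z$ with $z\in[0,1]^{I_0}$. At all these points, the ordinary units keep their signs, since their preactivations move by at most $Cs_*\sqrt n\ll n^{-2}$. The units before layer $l_0$ keep theirs by (R2) and (R3). The preactivations on $V$ therefore satisfy
$$g=\psi+\Gamma g_+,\qquad\psi=\text{const}+Fx+By.\tag{3}$$
Here $y$ is the vector of carrier outputs. The matrices $F,B,\Gamma$ collect the paths whose intermediate units, from layer $l_0$ on, are ordinary and active.

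We have $\|F\|\le C\sqrt{n/d}$ and $\|B\|,\|\Gamma\|\le C$. Since $\Gamma$ is strictly block triangular, $g$ and $\psi$ are $C$-Lipschitz functions of each other.

Define the sawtooth
$$\sigma(u)=\sum_{j=0}^{K-1}\lambda_j(u-j/K)_+,\qquad\lambda_0=K,\quad\lambda_j=(-1)^j2K\ \ (j\ge1).$$
It maps each interval $[j/K,(j+1)/K]$ linearly onto $[0,1]$. Let $z^1=z$ and $z_i^{r+1}=\sigma(z_i^r)$. In group $(i,j)$ of layer $l_0+2r$, choose a member of $V^\circ$ and call it the *representative* $(r,i,j)$.

**Lemma 7.** *W.h.p. there is $g^*\in\mathbb R^V$ that equals $g$ outside $V^\circ$, has $|g^*_i|\le s_*$ on $V^\circ$, and has the following property. Put $\psi^*=g^*-\Gamma g^*_+$, and let $\hat g(z)$ solve $\hat g=\psi^*+\varepsilon Fz+\Gamma\hat g_+$. Then, for all $z\in[0,1]^{I_0}$ and all representatives,*
$$\big|\hat g_{(r,i,j)}(z)-\varepsilon n^{-r}(z_i^r-j/K)\big|\le\varepsilon n^{-5R}.$$

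*Proof.* Set $g^*_{(r,i,j)}=-\varepsilon n^{-r}j/K$. Give live selectors the values $\pm s_*$, with signs chosen below. Give the remaining units of $V^\circ$ the value $-s_*$.

Since $\|\hat g(z)-g^*\|\le C\varepsilon\sqrt n<s_*$, only representatives can change sign as $z$ varies. So each host preactivation is affine in the following $D\lesssim K$ *variables*: the vector $\sqrt{n/d}\,\varepsilon z$ and the outputs of earlier representatives.

We choose selector signs for $r=1,\dots,R$ in turn. Let $G^l$ be the Jacobian of the outputs of layer $l$ with respect to the variables, with the carrier outputs held fixed. Its singular values lie in $[1/C,C]$. For $l=l_0$ this is (R4). In each later layer, the ordinary rows are independent of $G^{l-1}$, so Lemma 10 applies to the active ones. New representatives append an identity block.

Let $l=l_0+2r-1$, and let $S$ be the live selectors of that layer. The whole of $W^l$ is independent of $G^{l-1}$. Hence the coefficient vectors $a_j=(W_j^lG^{l-1})^\top$ have $\|a_j\|^2\lesssim K/n$. By Lemma 10, each half of $S$ has $\sum a_ja_j^\top\succeq d^{-C}n^{-0.4}I$.

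The $q\lesssim K^2$ grouped units of layer $l+1$ have the coefficient matrix
$$Z_0+\sum_{j\in S}\mu_jw_ja_j^\top.$$
Here $\mu_j\in\{0,1\}$ indicates whether selector $j$ is active, and $w_j$ is its column of outgoing weights to these units. The term $Z_0$ comes from the units outside $S$, and $\|Z_0\|_F\lesssim\sqrt{qD/n}$. The $w_j$ are independent of $Z_0$, $S$, and the $a_j$.

For every member of group $(i,j)$ we prescribe these coefficients:

- if $r=1$, the coefficient $n^{-1}\sqrt{d/n}$ on the $i$th signal variable;
- if $r>1$, the coefficient $\lambda_{j'}/n$ on the output of $(r-1,i,j')$, for each $j'$;
- zero on all other variables.

The prescribed matrix differs from $Z_0$ by at most $n^{-0.45}$ in Frobenius norm. Lemma 13 in Appendix D gives a choice of $\mu$ that attains it within $n^{-10R}$.

With exact coefficients, the asserted formula would hold without error. The variables move by at most $C\varepsilon\sqrt n$, and the prescribed coefficients of a unit have absolute sum at most one. So the total error is at most $C\varepsilon\sqrt n\,n^{-10R}$. ∎

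The target $\psi^*$ is fixed before Phase 3. We now reach it through the carriers.

**Lemma 8.** *The commands of Phase 3 can be chosen so that, w.h.p., the final point satisfies $\|\psi-\psi^*\|\le\varepsilon n^{-5R}$.*

*Proof.* The rows of $B$ in layer $l$ are rows of $W^lH^{l-1}$, where $H^{l-1}$ propagates carrier outputs to layer $l-1$. This matrix has norm at most $C$. Together with any early vector, it is independent of $W^l$. So Lemma 4 applies to $\Omega=B$.

We show that $\|\psi-\psi^*\|\lesssim sn^{0.304}$ before every round. This holds at the start of the phase, because $|V|\le Cn^{0.6}$.

Let $S$ be the live set of the commanded group. By Lemma 12, the sums $\frac{\Delta}{128P}\sum_{j\in S}\theta_j'B_j$ with $|\theta'_j|\le1$ contain a ball of radius $\gtrsim sn^{0.36}$. Choose $\theta=0$, and choose $\theta'$ so that this sum equals $\psi^*-\psi$.

Let $\Psi=F+\sum_jB_j\nabla_j$, summed over the dead active carriers. The round changes $\psi$ by
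$$\Psi(x'-x)+\sum_{j\text{ live}}B_j(h_j'-h_j).$$
At the start of the phase, the entries of $\Psi$ are $\tilde O(1)$ by (I1). On unused blocks they remain so, by (2) with $\theta=0$. The first term above is thus $\tilde O(s)$ entrywise.

By (1), the new residual is also $\tilde O(s)$ entrywise. Its norm is $\lesssim sn^{0.3}=s'n^{0.304}$, as required. After $2000R$ rounds the scale is $s_*n^{-8R}$, which gives the claim. ∎

*Proof of the region count in Theorem 3.* We take the actual network after the last round, in which no unit is live. Let $x_*$ be the final point. It lies within $o(1)$ of the center of the domain.

By Lemma 6, moving to $x_*+\varepsilon z$ changes $y$ by $\tilde O(\varepsilon n^{1/2-3R})$ in norm. By (3) and Lemmas 7 and 8, representative $(r,i,j)$ then has preactivation
$$\varepsilon n^{-r}(z_i^r-j/K)+O(\varepsilon n^{-2R}).$$
Rounding the parameters does not affect this estimate, since $\varepsilon\ge n^{-C}$.

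Let each $z_i$ range over the $K^R$ numbers $(m+\frac12)/K^R$ with $0\le m<K^R$. Every $z_i^r$ is then at distance at least $K^{-R}/2$ from the multiples of $1/K$. The main term therefore dominates, and the activation pattern identifies the interval containing each $z_i^r$. These intervals determine $z$. Hence $N\ge K^{Rd/2}$ and $\eta\ge10^{-6}Ld\log_2n$. ∎

## 6 Indistinguishability

The initial network is Gaussian and $T$ is constant. The following lemma therefore completes the proof of Theorem 3.

**Lemma 9.** *Under LWE, the actual networks before and after any round $t$ are indistinguishable by polynomial-size circuits.*

*Proof.* **What the construction has read.** Let the *transcript* contain everything used up to the end of step 1 of round $t$, including earlier keys. It excludes the current noises. The weights are accessed through linear queries to individual rows:

- Each round uses two forward passes, one for the $g_i$ and one for the $\nabla_i(x'-x)$.
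- In Phase 2, we reveal $W^l$ for $l<f$ and the products of $W^f$ with the signal columns of $J^{f-1}$. For commanded rows, we also reveal the products with columns in later blocks. For programmed rows of $W^{f+1}$, we reveal the entries at grouped units and the products with the signal columns of $\hat J^f$.
- In Phase 3, we reveal $W^l$ for $l\ne l_0$ and the products of $W^{l_0}$ with the signal columns of $J^{l_0-1}$.

These data determine the commands and $g^*$. Each query depends only on earlier answers and independent randomness. Given the transcript, the rows are therefore independent Gaussians, each conditioned on its projection onto a known subspace.

Consider a live unit $i$ in layer $l$. On regular runs, $\hat J^{l-1}$ does not change after it is first used in a query to this row. So its known subspace lies in the span of three sets:

- the grouped coordinates of layer $l-1$;
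- the columns of $\hat J^{l-1}$ outside $I_t$;
- at most $2T+1$ further vectors, which are independent of $U$.

Discard the grouped coordinates, and project the further vectors onto the range of $\hat J^{l-1}$. Neither operation increases the distance from $J^{l-1}U\lambda$ to this span, for any $\lambda\in\mathbb R^k$. That distance is thus at least $\sigma_{\min}(\hat J^{l-1})$ times the norm of the projection of $U\lambda$ onto a subspace of $\mathbb R^{I_t}$. This subspace has codimension at most $2T+1$ and is independent of $U$.

Since $k=|I_t|/10$, the projection has norm at least $\|\lambda\|/C$ for all $\lambda$. The failure probability is exponentially small in $d$, so this holds for all live units. By (R4), given the transcript, $U$, and the earlier weight matrices, w.h.p.
$$d^2\nabla_iU\text{ is Gaussian with covariance at least }(d^3/C)I.\tag{4}$$
By Poisson summation, its residue modulo $\mathbb Z^k$ is exponentially close to uniform.

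**The reduction.** The transcript and $U$ are supplied as advice. Take one challenge sample for each live unit, with modulus $Q\ge n^3$. Add an independent uniform number in $[0,1)$ to each entry and divide by $Q$. This gives pairs $(\alpha_i,y_i)$ with $\alpha_i$ uniform on the torus. Either $y_i$ is independent and uniform, or $y_i=\alpha_i\cdot\xi+O(k^2/Q)$ modulo one.

Sample the weights layer by layer from their conditional laws. For live rows, impose in addition $d^2\nabla_iU\equiv\alpha_i\pmod 1$. By (4), this changes the joint law of the weights by $o(1)$.

This step samples a discrete Gaussian on a coset of $\mathbb Z^k$, followed by a conditioned continuous Gaussian. The former takes polynomial time, with negligible error, when its standard deviations are $\omega(\sqrt{\log k})$ (Gentry, Peikert, and Vaikuntanathan 2008). We abort if (4) fails.

Give dead units their centers as biases. For a live unit, draw $\zeta_i\sim\rho_{s'}$. Then choose
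$$e_i\in\tau_i+\zeta_i-g_i-\Delta y_i+\Delta\mathbb Z$$
with probability $\Delta\rho_s(e_i)$, and output the bias $c_i+e_i$.

If the $y_i$ are uniform, the $e_i$ are independent with density $\rho_s$. We obtain the actual network before the round.

In the LWE case, $g_i+\Delta y_i\equiv p_i+O(\Delta k^2/Q)\pmod\Delta$. The error shifts $\zeta_i$, changing its law by $O(\Delta k^2/(Qs'))$ in total variation. The sum over all units is $o(1)$. We obtain step 3, and hence the actual network after the round.

All real computations, and the conditional means and projections in the advice, may be truncated to polynomially many bits. Each output parameter has polynomially bounded density, so this changes the rounded output with probability $o(1)$. Finally, fix the advice by averaging. A distinguisher for the round then yields a polynomial-size distinguisher for LWE. ∎

## 7 Conclusion

Under LWE, the width-only bound $\eta\le Ld\log_2n$ is optimal up to an absolute constant among efficient upper bounds, on almost every wide Gaussian network. The true value is at most $3d\log_2n$. Since exhaustive enumeration recovers that value, the gap is computational.

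The result is asymptotic. We did not optimize the constant $10^{-6}$, so the separation appears only at large depth, and the width must be a power of $d$ that depends on $L$. The planted distribution uses subset-sum solutions that we do not find efficiently, which is why we assume hardness against circuits. It remains open whether the same gap holds for widths proportional to $d$, and whether it persists after training.

## Appendix A: Number of Regions of a Gaussian Network

*Proof of Proposition 1.* Within a region of the earlier layers, a layer consists of $n$ affine functions of $d$ variables. These give at most $\sum_{j\le d}\binom nj\le n^d$ patterns, which proves the first claim.

For the second, take the grid of spacing $n^{-2}$. Moving to the nearest grid point and rounding the parameters changes each preactivation by at most $Cn^{-3/2}$. Given the weights and earlier biases, a unit is that close to zero at a fixed point with probability at most $Cn^{-3/2}$.

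So $5d$ units are that close with probability at most $(Cn^{-1/2})^{5d}$. W.h.p. this happens at none of the $(n^2+1)^d$ grid points. Hence $N\le(n^2+1)^d2^{5d}\le n^{3d}$. ∎

## Appendix B: Gaussian Estimates

Below, all dimensions are at most $Cn$, and the parameters $p,\gamma$ are at least $1/n$. A net of mesh $n^{-4}$ on the sphere of $\mathbb R^r$ has $e^{O(r\log n)}$ points. In each proof, passing from the net to the sphere adds a negligible error.

**Lemma 10.** *Let $\gamma_1,\dots,\gamma_M$ be independent standard Gaussians in $\mathbb R^r$, with $r\log n=o(p^2M)$. W.h.p., every set $S$ of at least $pM$ indices satisfies $\sum_{j\in S}\gamma_j\gamma_j^\top\succeq(p^3M/128)I$.*

*Proof.* Fix a unit vector $u$. By Hoeffding's inequality, at most $pM/2$ indices have $|\gamma_j\cdot u|\le p/4$, except with probability $e^{-\Omega(p^2M)}$. Take a union bound over the net. Then, for every unit $u$, at least $pM/2$ indices of $S$ have $|\gamma_j\cdot u|\ge p/8$. ∎

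**Lemma 11.** *Let $a_1,\dots,a_M\in\mathbb R^D$ satisfy $\|a_j\|\le\alpha$ and $\sum a_ja_j^\top\succeq\gamma M\alpha^2I$. Let $w_j\sim\mathcal N(0,\frac2nI_q)$ be independent, and suppose that $qD\log n=o(\gamma^2M)$. W.h.p., $\{\sum\theta_jw_ja_j^\top:|\theta_j|\le1\}$ contains the centered Frobenius ball of radius $\gamma M\alpha/(2\sqrt n)$.*

*Proof.* At a matrix $X$ with $\|X\|_F=1$, the support function is $\sum_j|w_j^\top Xa_j|$. Since $\|Xa_j\|\ge\|Xa_j\|^2/\alpha$, its mean is at least $\gamma M\alpha/\sqrt n$. As a function of standard Gaussians, it is $\alpha\sqrt{2M/n}$-Lipschitz. So it falls below three quarters of that bound with probability $e^{-\Omega(\gamma^2M)}$. A union bound over the net completes the proof. ∎

**Lemma 12.** *For the live set $S$ of a commanded carrier group, w.h.p. $\{\sum_{j\in S}\theta_jB_j:|\theta_j|\le1\}$ contains the centered ball of radius $|S|/(C\sqrt n)$.*

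*Proof.* The set $S$ is independent of the host weights. As in the proof of (R4), the matrices $H^l$ have singular values in $[1/C,C]$. Fix a unit vector $\lambda\in\mathbb R^V$, with parts $\lambda_l$ in the host layers. Let $X_l$ be the $\ell_1$ norm, on $S$, of the contribution to $B^\top\lambda$ from layers up to $l$.

Given the earlier layers, layer $l$ adds a centered Gaussian vector whose coordinates have variance at least $\|\lambda_l\|^2/(Cn)$. By convexity and symmetry, the conditional mean of $X_l$ is at least
$$\max\{X_{l-1},\ |S|\,\|\lambda_l\|/(C\sqrt n)\}.$$
Moreover, $X_l$ is $C\sqrt{|S|/n}$-Lipschitz in the underlying standard Gaussians. For any fixed $\epsilon>0$, it deviates by $\epsilon|S|/\sqrt n$ with probability $e^{-\Omega(|S|)}$.

Some $\|\lambda_l\|$ is at least $L^{-1/2}$. Taking $\epsilon$ small shows that the support function at $\lambda$ is at least $|S|/(C\sqrt n)$. A union bound over the net applies because $|V|\log n=o(|S|)$. ∎

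## Appendix C: Effect of a Command

*Proof of Lemma 4.* By (R2), the layers before $f$ act linearly during the round. So a commanded unit ends with preactivation exactly $Y_j$. By (R1) and (R3), $|p_j|\le s/8$.

For a smooth compactly supported $\phi$ and $u\in(0,1)$, the Euler–Maclaurin formula gives
$$\sum_{m\ge0}\Delta\phi((m+u)\Delta)=\int_0^\infty\phi-\sum_{r=1}^{N_0}\frac{\Delta^r\mathrm B_r(u)}{r!}\phi^{(r-1)}(0)+O\Big(\Delta^{N_0}\!\int|\phi^{(N_0)}|\Big).$$
Here $\mathrm B_1(u)=u-\frac12$ and $\mathrm B_2(u)=(u-\frac12)^2-\frac1{12}$.

Apply this with $u=(\tau_j+\zeta_j)/\Delta$ to $\phi(y)=\rho_s(y-p_j)$ and to $\phi(y)=y\rho_s(y-p_j)$. Near zero these functions equal $1/s$ and $y/s$, so only one correction term survives in each case. Take $N_0$ large in terms of $a$, and average over $\tau_j$ and $\zeta_j$. This gives
$$\Pr(Y_j>0)=\pi_j+\frac{\theta_j}{16P}+O(n^{-10}),\qquad \mathbb E(Y_j)_+=m_j+\frac{\theta_j'\Delta}{128P}+O(sn^{-10}),$$
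where $\pi_j\in[0,1]$ and $m_j=O(s)$ are early. For a kept unit, the probability of dying active and the mean new output are themselves early.

Split each sum in (1) and (2) into its early part, its command part, the remainders above, and a centered fluctuation. The hypothesis on $\Omega$ bounds the early part. Applied to coordinate vectors, it also gives $|\Omega_{ij}|\lesssim n^{-1/2}$, which bounds the remainders. Given the state, the key, and the commands, the fluctuations are independent over $j$. Hoeffding's inequality bounds them as claimed. ∎

## Appendix D: Selecting an Accurate Subset Sum

**Lemma 13.** *Let $q\lesssim K^2$, $D\lesssim K$, and $n^{0.6}\lesssim M\le Cn^{0.6}$. Let $a_1,\dots,a_M\in\mathbb R^D$ have $\|a_j\|^2\lesssim K/n$, and suppose that each half of the list has $\sum a_ja_j^\top\succeq d^{-C}n^{-0.4}I$. Let $w_j\sim\mathcal N(0,\frac2nI_q)$ be independent. For every fixed $Z$ with $\|Z\|_F\le n^{-0.45}$, w.h.p. some $\mu\in\{0,1\}^M$ satisfies*
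$$\Big\|\sum_j\mu_jw_ja_j^\top-Z\Big\|_F\le n^{-10R}.$$

*Proof.* On the first half, Lemma 11 gives a ball of radius at least $n^{-0.41}$, while $\|\sum w_ja_j^\top\|_F\le n^{-0.45}$ w.h.p. So $Z$ is attained exactly with coefficients in $[0,1]$. A vertex solution has at most $qD$ fractional coefficients. Rounding them leaves a residual $Z'$ with $\|Z'\|_F\lesssim K^{4.5}/n$, independent of the second half.

On the second half, put $\Sigma=\sum a_ja_j^\top\preceq I$ and define
$$\tilde a_j=\Sigma^{-1/2}a_j,\qquad\tilde w_j=\sqrt{n/2}\,w_j,\qquad\tilde Z=\sqrt{n/2}\,Z'\Sigma^{-1/2}.$$
Then $\|\tilde a_j\|^2\lesssim K/M$ and $\|\tilde Z\|_F\le n^{-0.29}$. It suffices to find a set $S$ such that $X_S=\sum_{j\in S}\tilde w_j\tilde a_j^\top$ is within $n^{-10R}$ of $\tilde Z$.

Let $p=n^{-0.1}$ and $\Sigma_S=\sum_{j\in S}\tilde a_j\tilde a_j^\top$. We use the matrix Chernoff bound (Tropp 2012). A sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, with mean $mI$, has spectrum in $[m/2,2m]$ except with probability $2De^{-m/(8b)}$.

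Apply this to $\lfloor e^{n^{0.3}}\rfloor$ independent random subsets of density $p$ and to their pairwise intersections. Each failure probability is at most $e^{-n^{0.39}}$. So there is a family of that size in which
$$\tfrac p2I\preceq\Sigma_S\preceq2pI,\qquad\|\Sigma_{S\cap S'}\|\le2p^2\quad(S\ne S').$$

Each matrix $X_S\Sigma_S^{-1/2}$ is standard Gaussian. The event that $S$ succeeds corresponds to a subset of the unit ball that contains a ball of radius $n^{-10R}$. Its probability is at least $e^{-CqD\log n}\ge e^{-n^{0.01}}$. Thus the expected number of successes tends to infinity.

Two of these standard Gaussian matrices have cross-covariance of operator norm at most $4p$. On the product of the unit balls, their joint density exceeds the product of their densities by a factor of at most
$$(1-16p^2)^{-qD/2}e^{4p}=1+o(1).$$
Chebyshev's inequality now shows that some set succeeds w.h.p. ∎
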